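# XOR-CD Revisited: A Short Convergence Proof with a Sharp Bias Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained convergence proof for XOR-Contrastive Divergence (XOR-CD), which fits an exponential family using samples whose probabilities are correct up to a factor $\delta$. The main theorem of Ding, Ma, Xu and Xue (2021) cannot be proved as printed: for every $1<\delta<\sqrt2$, it fails on a model with one binary variable. We prove their bound, with smaller constants and a wider range of learning rates, after adding the term $\frac{\delta-1}{\delta+1}\log\delta$. No smaller additive constant follows from the sampler's guarantee. The printed bound is recovered exactly when $\delta=1$, when the number of iterations is below an explicit threshold, or when the sampler is called with an explicit tighter tolerance. The proof rests on the nonnegativity of KL divergence and one telescoping sum.

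## 1. Introduction

Maximum likelihood learning over a constrained space requires samples from a distribution that is hard to normalize. Ding et al. (2021) obtain them from XOR-Sampling (Ermon et al., 2013), whose output probabilities are within a factor $\delta$ of the model's. In the notation of Section 2, their main result (their Theorem 2) asserts that if

$$1\le\delta\le\sqrt2,\qquad 0<\eta\le\frac{2-\delta^2}{\sigma_2^2\delta},\qquad \|\mathbb E_{P_\theta}[\phi]\|^2\le\varepsilon^2\ \text{ for all }\theta, \tag{1}$$

then the output $\overline{\theta_T}$ of XOR-CD satisfies

$$OPT-\mathbb E[l(\overline{\theta_T})]\le B:=\frac{\delta\|\theta_0-\theta^*\|^2}{2\eta T}+\frac{\eta(\sigma_2^2+\varepsilon^2)}{K}+\frac{\eta\sigma_1^2}{\delta M}. \tag{2}$$

**This assertion is false, so we prove a corrected statement.** For fixed $\delta$ and $\eta$, the bound $B$ tends to zero as $T,K,M$ grow. But XOR-Sampling rounds its weights, so it responds identically to some distinct parameters. More iterations and more samples cannot tell those parameters apart.

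Our results are the following.

1. **A Short Proof.** Theorem 1 matches or improves each of the three terms of $B$ and adds
$$\beta(\delta):=\frac{\delta-1}{\delta+1}\log\delta .$$
The proof never compares the estimated gradient with the true gradient, and it invokes no convergence theorem for stochastic gradient descent.
2. **Recovery of the Printed Bound.** Corollary 1 gives (2) itself whenever $\eta T\log\delta\le\|\theta_0-\theta^*\|^2$. It also gives (2) for all parameters allowed by (1), provided the tolerance passed to the sampler is tightened.
3. **Necessity of the Correction.** Theorem 2 refutes (2) for XOR-Sampling itself. It also shows that $\beta(\delta)$ is the least additive constant that repairs (2) for all samplers with tolerance $\delta$.

## 2. Preliminaries

### 2.1. Exponential Family Models

Let $\mathcal X\subseteq\{0,1\}^n$ be the set of valid structures, with carrier measure $c>0$ and sufficient statistics $\phi:\mathcal X\to\mathbb R^d$. The model is

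$$P_\theta(x)=c(x)e^{\langle\theta,\phi(x)\rangle-\Lambda(\theta)},\qquad \Lambda(\theta)=\log\sum_{x\in\mathcal X}c(x)e^{\langle\theta,\phi(x)\rangle}.$$

Let $D$ be the empirical distribution of the $N$ training points, and let $l(\theta)=\mathbb E_D[\log P_\theta]$. Differentiating twice gives $\nabla^2l(\theta)=-\mathrm{Cov}_{P_\theta}(\phi)$.

Norms are Euclidean, logarithms are natural, and $Var(Y)=\mathbb E\|Y-\mathbb EY\|^2$ is the trace of the covariance of $Y$. As in Ding et al. (2021), we assume throughout that $l$ attains its maximum $OPT$ at some $\theta^*$, and that

$$Var_D(\phi)\le\sigma_1^2,\qquad Var_{P_\theta}(\phi)\le\sigma_2^2\quad\text{for all }\theta .$$

We write $\mathrm{KL}(Q\|P)=\mathbb E_Q[\log(Q/P)]$. This is nonnegative by Jensen's inequality.

### 2.2. XOR Sampling

Let $Q_\theta$ be the law of a successful call to the sampler with target $P_\theta$. The sampler has *tolerance* $\delta\ge1$ if

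$$P_\theta(x)/\delta\le Q_\theta(x)\le\delta P_\theta(x)\qquad\text{for all }x,\theta. \tag{3}$$

This is the guarantee for XOR-Sampling adopted by Ding et al. (2021, Theorem 1). Our upper bounds use nothing else about the sampler.

## 3. XOR-Contrastive Divergence

XOR-CD starts from $\theta_0$. At step $t$ it draws $x_1,\dots,x_M$ from $D$ and $x'_1,\dots,x'_K$ from $Q_{\theta_t}$, all independently given the past, and sets

$$g_t=\frac1M\sum_{j=1}^M\phi(x_j)-\frac1K\sum_{j=1}^K\phi(x'_j),\qquad \theta_{t+1}=\theta_t+\eta g_t .$$

It returns $\overline{\theta_T}=\frac1T\sum_{t=1}^T\theta_t$.

### 3.1. Convergence up to the Sampler's Bias

**Theorem 1.** *(main) Suppose the sampler has tolerance $\delta\ge1$, and $0<\eta\le1/\sigma_2^2$. Then for all $T,K,M\ge1$,*

$$OPT-\mathbb E[l(\overline{\theta_T})]\le\frac{\|\theta_0-\theta^*\|^2}{2\eta T}+\frac{\eta\delta\sigma_2^2}{2K}+\frac{\eta\sigma_1^2}{2M}+\beta(\delta). \tag{4}$$

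The obstacle is that the mean of $g_t$ can point away from the true gradient. It is nevertheless the slope of an affine upper bound on $l$ that exceeds $l(\theta_t)$ by only $\beta(\delta)$ at $\theta_t$. This is inequality (7) below.

*Proof.* Write $\beta=\beta(\delta)$, and put

$$F(\theta)=OPT-l(\theta),\qquad R(\theta)=\frac{\|\theta-\theta^*\|^2}{2\eta}.$$

The Hessian of $F$ is a covariance matrix of trace at most $\sigma_2^2\le1/\eta$, so its eigenvalues lie in $[0,1/\eta]$. Thus $F$ is convex. Since $F$ and $\nabla F$ vanish at $\theta^*$, Taylor's formula gives

$$0\le F\le R. \tag{5}$$

*The sampler.* Fix $\theta$ and let $Q=Q_\theta$. The ratio $z=Q/P_\theta$ lies in $[1/\delta,\delta]$ and has mean $1$ under $P_\theta$. On that interval the convex function $z\log z$ lies below its chord, whose value at $1$ is $\beta$. Therefore

$$\mathrm{KL}(Q\|P_\theta)=\mathbb E_{P_\theta}[z\log z]\le\beta,\qquad Var_Q(\phi)\le\mathbb E_Q\|\phi-\mathbb E_{P_\theta}[\phi]\|^2\le\delta\sigma_2^2. \tag{6}$$

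*One step.* Let $h=\mathbb E_D[\phi]-\mathbb E_Q[\phi]$. For any $u\in\mathbb R^d$, the function $\log(P_u/P_\theta)$ equals $\langle\phi,u-\theta\rangle$ plus a constant. Its means under $D$ and $Q$ therefore differ by $\langle h,u-\theta\rangle$. That is,

$$\begin{aligned}F(\theta)-F(u)&=\langle h,u-\theta\rangle+\mathrm{KL}(Q\|P_\theta)-\mathrm{KL}(Q\|P_u)\\&\le\langle h,u-\theta\rangle+\beta.\end{aligned} \tag{7}$$

Take $u=\theta^*-\eta h$. Then $F(u)\le\frac\eta2\|h\|^2$ by (5), so

$$F(\theta)\le\langle h,\theta^*-\theta\rangle-\frac\eta2\|h\|^2+\beta=R(\theta)-R(\theta+\eta h)+\beta. \tag{8}$$

*Summation.* Given $\theta_t=\theta$, the vector $g_t$ has mean $h$. By (6), its variance is at most $V=\sigma_1^2/M+\delta\sigma_2^2/K$. Hence the conditional mean of $R(\theta_{t+1})$ is at most $R(\theta+\eta h)+\eta V/2$, and (8) gives

$$\mathbb E F(\theta_t)\le\mathbb E R(\theta_t)-\mathbb E R(\theta_{t+1})+\eta V/2+\beta .$$

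Sum over $0\le t<T$. Since $F(\theta_0)\ge0$ and $F(\theta_T)\le R(\theta_T)$,

$$\sum_{t=1}^T\mathbb EF(\theta_t)\le\sum_{t=0}^{T-1}\mathbb EF(\theta_t)+\mathbb ER(\theta_T)\le R(\theta_0)+T(\eta V/2+\beta).$$

Divide by $T$ and use the convexity of $F$. $\square$

The lower bound in (3) enters only through the estimate of $\mathrm{KL}(Q\|P_\theta)$. If a sampler discards states of very small weight and satisfies only $Q_\theta\le\delta P_\theta$, the same proof gives (4) with $\log\delta$ in place of $\beta(\delta)$.

**Corollary 1.** *Assume (1). Then $OPT-\mathbb E[l(\overline{\theta_T})]\le B+\beta(\delta)$. Moreover, (2) holds with no added term in each of the following cases.*

*(a) $\eta T\log\delta\le\|\theta_0-\theta^*\|^2$. This covers every $T$ when $\delta=1$.*

*(b) The sampler is called with tolerance $\delta'=\min\{\delta,\exp(\varepsilon\sqrt{2\eta/K})\}$. Here $T,K,M$ are arbitrary.*

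*Proof.* Condition (1) implies $\eta\le1/\sigma_2^2$, so Theorem 1 applies. Because $\delta/2\le1$ and $1/2\le1/\delta$, the first three terms of (4) sum to at most

$$B-\frac{(\delta-1)\|\theta_0-\theta^*\|^2}{2\eta T}-\frac{\eta\varepsilon^2}{K}.$$

This proves the first claim. In case (a), $\beta(\delta)\le\frac{\delta-1}{2}\log\delta$ is at most the first subtracted term. In case (b), apply Theorem 1 with $\delta'\le\delta$. Since $\beta(e^s)=s\tanh(s/2)\le s^2/2$, we have $\beta(\delta')\le\eta\varepsilon^2/K$, the second subtracted term. $\square$

Case (b) changes an input of the sampler and may make each call more expensive. The tolerance $\delta'$ depends on neither $T$ nor $\theta^*$.

### 3.2. The Bias Term Cannot Be Removed

Consider the *one-bit model*: $\mathcal X=\{0,1\}$, $c\equiv1$ and $\phi(x)=x$. For any data we may take $\sigma_1^2=\sigma_2^2=1/4$ and $\varepsilon=1$.

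**Theorem 2.** *In the one-bit model, fix $1<\delta<\sqrt2$ and any $\eta$ allowed by (1).*

*(i) Let the sampler be XOR-Sampling, with its internal parameters fixed for tolerance $\delta$. There is a starting point $\theta_0$, together with data and batch sizes for each large $T$, such that*

$$B\to0\qquad\text{and}\qquad\liminf_{T\to\infty}\big(OPT-\mathbb E[l(\overline{\theta_T})]\big)>0 .$$

*(ii) For every $\beta'<\beta(\delta)$, there is a sampler satisfying (3) for which the same holds with the limit inferior greater than $\beta'$.*

So the printed theorem is true at $\delta=1$ and false for $1<\delta<\sqrt2$. At $\delta=\sqrt2$, condition (1) allows no learning rate. Part (ii) concerns the class of samplers satisfying (3); we do not claim that XOR-Sampling attains $\beta(\delta)$.

The proof is in the supplementary materials, but the mechanism is easy to see. Take the data $\{0,1\}$, so that $\theta^*=0$. For small $|\theta|$, the weights $1$ and $e^\theta$ are rounded to the same value. Even a perfect sampler for the rounded weights then returns a fair coin, which already matches the data. The update has mean zero, and with large batches the algorithm stays near its starting point.

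The argument of Ding et al. breaks at their inequalities (8) and (9). These transfer the multiplicative guarantee from $\mathbb E_{P_\theta}[\phi]$ to the positive and negative parts of $\mathbb E_D[\phi]-\mathbb E_{P_\theta}[\phi]$. Subtraction does not preserve relative error: at $\theta^*$, those inequalities would force $g_t=0$ almost surely.

## 4. Related Work

The closest work is Ding et al. (2021). Their argument passes through a smoothness lemma, a coordinatewise comparison of estimated and true gradients, and a general theorem on biased stochastic gradient descent. Similar comparisons appear in the analysis of XOR-PGD (Ding et al., 2022), which we do not assess. We know of no earlier correction or alternative proof of the XOR-CD theorem.

Domke (2015) analyzes likelihood learning with approximate samples by bounding the norm of the gradient error. At fixed sampler accuracy, the bias contribution to his bound for the unregularized problem grows with the number of iterations. Jiang et al. (2018) and Glaser et al. (2025) study statistical guarantees for contrastive divergence with Markov chain samples. For general biased oracles, see Ajalloeian and Stich (2020) and Berahas et al. (2026).

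The ingredients of our proof are classical. Inequality (7) is a form of the Gibbs variational principle (Wainwright & Jordan, 2008), and says that $-h$ is a $\beta$-subgradient of $F$. That such errors cost only an additive constant is familiar from approximate subgradient methods (Kiwiel, 2004) and inexact oracles (Devolder et al., 2014). The latter paper also derives such oracles from approximately solved inner maximizations. The test point $\theta^*-\eta h$ adapts the textbook proof of co-coercivity (Nesterov, 2004, Theorem 2.1.5). Telescoping a squared distance is standard; see Taylor and Bach (2019). The KL estimate in (6) is a known reverse Pinsker bound; see Binette (2018). Our contribution is to combine these tools into the sharp bound (4), and to give the counterexamples.

## 5. Conclusion

Measuring the sampler's error by KL divergence reduces the analysis of XOR-CD to one inequality per step. The $O(1/T)$ term and both variance terms claimed by Ding et al. survive, with constants at least as good. Convergence to the exact optimum at a fixed tolerance $\delta>1$ does not. The worst-case residual loss under the sampler's guarantee is exactly $\frac{\delta-1}{\delta+1}\log\delta$, which is below $0.06$ for $\delta\le\sqrt2$.

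# Supplementary Materials

## A. Weight Rounding in XOR-Sampling

We need one feature of the construction of Ermon et al. (2013), as described in Appendix A of Ding et al. (2021). The sampler's parameters fix a ratio $r=2^b/(2^b-1)>1$. Given weights $w$ with maximum $W$, it sorts the states into buckets

$$\mathcal B_i=\{x: W/r^{i+1}<w(x)\le W/r^i\},\qquad i=0,1,\dots,$$

with one final bucket for very small weights. From these buckets it builds an unweighted set, which it samples by random hashing. Consequently, with its parameters fixed, **its output law depends on $w$ only through the assignment of states to buckets.**

## B. Proofs

Both parts of Theorem 2 follow from one lemma. Write $\mathrm{Ber}(q)$ for the law on $\{0,1\}$ with mean $q$.

**Lemma 1.** *In the one-bit model, fix $\delta$, $\eta>0$ and $q\in(0,1)$. Suppose that $Q_\theta=\mathrm{Ber}(q)$ for all $\theta$ in an open interval $I$ containing $\theta_0$. Take $N=M=K=T^4$ and a data set with $\lfloor qN\rfloor$ ones. Then, as $T\to\infty$,*

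$$B\to0\qquad\text{and}\qquad\liminf\big(OPT-\mathbb E[l(\overline{\theta_T})]\big)\ge\mathrm{KL}(\mathrm{Ber}(q)\|P_{\theta_0}).$$

### B.1. Proof of Lemma 1

*Proof.* The data mean $\mu$ satisfies $|\mu-q|\le T^{-4}$. For large $T$, the maximizer $\theta^*=\log\frac{\mu}{1-\mu}$ therefore exists and stays bounded. Hence $B\to0$.

Let $\tilde\theta_t$ be the run from $\theta_0$ whose sampler always uses $\mathrm{Ber}(q)$. Couple it with $\theta_t$ so that the two agree until they leave $I$. Its update $\tilde g_t$ has mean $\mu-q$ and variance at most $\frac1{4M}+\frac1{4K}=\frac1{2T^4}$. Thus $\mathbb E|\tilde g_t|\le2/T^2$, and

$$\mathbb E\max_{t\le T}|\tilde\theta_t-\theta_0|\le\eta\sum_{t<T}\mathbb E|\tilde g_t|\le\frac{2\eta}{T}.$$

By Markov's inequality, the two runs agree through time $T$ with probability tending to one, and $\overline{\theta_T}\to\theta_0$ in probability.

Since $P_{\theta^*}=D=\mathrm{Ber}(\mu)$, we have

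$$OPT-l(\overline{\theta_T})=\mathrm{KL}(\mathrm{Ber}(\mu)\|P_{\overline{\theta_T}}).$$

This quantity is nonnegative and converges in probability to $\mathrm{KL}(\mathrm{Ber}(q)\|P_{\theta_0})$. Fatou's lemma gives the claim. $\square$

### B.2. Proof of Theorem 2

*Proof.* (i) Let $I=(-\log r,\log r)$. For $\theta\in I$, the weights $1$ and $e^\theta$ differ by a factor less than $r$, so both states lie in $\mathcal B_0$. By Section A, $Q_\theta$ is one fixed law $\mathrm{Ber}(q)$ throughout $I$. Inequality (3) at $\theta=0$ gives $0<q<1$.

Since $P_\theta(1)$ is strictly increasing in $\theta$, we can choose $\theta_0\in I$ with $P_{\theta_0}(1)\ne q$. The lower bound in Lemma 1 is then positive.

(ii) Take $\frac12<q<\frac{\delta}{\delta+1}$, and choose $\theta_0$ with $P_{\theta_0}(1)=1-q$. The two likelihood ratios of $\mathrm{Ber}(q)$ to $P_{\theta_0}$ are $\frac q{1-q}$ and $\frac{1-q}q$. Both lie strictly between $1/\delta$ and $\delta$. By continuity, $\mathrm{Ber}(q)$ satisfies (3) for all $\theta$ in some open interval $I$ containing $\theta_0$.

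Set $Q_\theta=\mathrm{Ber}(q)$ on $I$ and $Q_\theta=P_\theta$ elsewhere. This sampler has tolerance $\delta$, and Lemma 1 gives the lower bound

$$\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(1-q))=(2q-1)\log\frac q{1-q}.$$

As $q\uparrow\frac\delta{\delta+1}$, this tends to $\beta(\delta)$, so it exceeds $\beta'$ for a suitable $q$. $\square$
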